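# The Optimal Rate of the Hybrid MMSIS Conjugate Gradient Method on Quadratics When Its Multipliers Are Small and Have a Finite Sum

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hybrid MMSIS conjugate gradient method multiplies its coefficient by the constant 6. We let the multiplier vary and ask what a given sum $B$ of all the multipliers can achieve, under exact line search, on strictly convex quadratics with condition number $\kappa$. For uniformly small nonnegative multipliers, and starting gradients with a symmetric spectral distribution and a fixed share in each extreme eigenspace, we determine the optimal worst-case asymptotic rate exactly. Its exponent $\rho(\kappa,B)$ is an elementary integral. It joins the steepest descent and Chebyshev exponents and has order $\min\{e^B,\sqrt\kappa\}/\kappa$ for $\kappa\ge3$. Hence a sum of $\frac12\log\kappa+O(1)$ is necessary and sufficient for an exponent of order $1/\sqrt\kappa$, however long the run. Without symmetry, the same rate is attained after an explicit constant is added to $B$. The optimal schedule uses the extreme eigenvalues and the length of the run, and its guarantee is uniform in the dimension.**

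***Index Terms*—Hybrid conjugate gradient method, exact line search, multiplier, steepest descent, convergence rate, polynomials with restricted zeros.**

## I. Introduction

We consider the unconstrained problem
$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x),\qquad f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x-\mathbf c^T\mathbf x, \tag{1}$$
where $A$ is symmetric positive definite with condition number $\kappa>1$. Write $\mathbf g_k=\nabla f(\mathbf x_k)$ and $f_k=f(\mathbf x_k)-\min f$. A conjugate gradient method takes the steps
$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\qquad \mathbf d_0=-\mathbf g_0,\qquad \mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1}. \tag{2}$$
Throughout, $\alpha_k$ comes from the exact line search, so $\mathbf g_{k+1}^T\mathbf d_k=0$ and $\mathbf g_k^T\mathbf d_k=-\|\mathbf g_k\|^2$.

The Fletcher–Reeves [1] and Polak–Ribière–Polyak [2] coefficients are
$$\beta_k^{FR}=\frac{\|\mathbf g_k\|^2}{\|\mathbf g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf g_{k-1}\|^2}.$$
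Using the denominator of Rivaie et al. [3], Malik et al. [4], [5] introduced
$$\beta_k^{MMSIS}=\frac{\max\Big\{0,\ \|\mathbf g_k\|^2-\Big(\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}+1\Big)|\mathbf g_k^T\mathbf g_{k-1}|\Big\}}{\|\mathbf d_{k-1}\|^2}$$
and the hybrid $\beta_k^{HMMSIS}=\max\{0,\mu\min\{\beta_k^{PRP},\beta_k^{MMSIS}\}\}$ with $\mu=6$.

Since $\|\mathbf d_{k-1}\|\ge\|\mathbf g_{k-1}\|$, a positive $\beta_k^{MMSIS}$ never exceeds $\beta_k^{PRP}$. Under exact line search the hybrid is therefore the case $\mu_k\equiv6$ of
$$\beta_k=\mu_k\beta_k^{MMSIS},\qquad \mu_k\ge0. \tag{3}$$
The spectral method of [5] is the case $\mu_k\equiv1$. The multiplier is all that separates the two methods, and it is natural to ask how much multiplier is needed to reach a given rate.

The choice $\mu_k\equiv0$ is steepest descent. Akaike [6] proved that its gradients settle into a zigzag between the extreme eigenspaces. Pronzato, Wynn and Zhigljavsky [7] described this through spectral measures, gave two monotone quantities, and found which zigzags are stable. We use their framework. The choice $0,1,0,1,\dots$ is Forsythe's optimum 2-gradient method [8], whose limiting directions were recently shown to exist [9]. Numerical gains from switching between these two methods are reported in [10].

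Other ways of speeding up steepest descent give up the exact line search. They use Chebyshev steps [11], [12], arcsine-distributed steps [13], or relaxed steps [14], [15]. For nonquadratic functions, worst-case bounds for the FR and PRP methods are given in [16]. We know of no earlier result that gives the attainable rate as a function of the total momentum.

In this paper we find that function. A small multiplier rotates the zigzag, and a total of $B$ rotates it through a definite angle. The lower bound shows that no use of small multipliers can do more. This confines the zeros of the residual polynomial to an explicit interval, and leads to a constrained Chebyshev problem that we solve. The extremal measure is of the kind familiar from incomplete polynomials and weighted potential theory [17].

Section II defines the rate exponent and the new multipliers. Section III proves that they attain this exponent. Section IV proves that it is optimal, and gives a bound of the same order for multipliers up to $1/4$. Section V contains numerical values and an exact example for $\mu=6$. Section VI concludes.

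## II. New Rate Exponent and Multiplier

Put $\sigma=(\kappa+1)/(\kappa-1)$, and scale $f$ so that the extreme eigenvalues of $A$ are $\ell=\sigma-1$ and $L=\sigma+1$. Let $\nu_k$ be the probability measure on $[-1,1]$ that gives to $t$ the fraction of $\|\mathbf g_k\|^2$ lying in the eigenspace of $\sigma+t$. Let $a_k$ and $b_k$ be its mean and standard deviation, and put
$$e_k=\int(1-t^2)\,d\nu_k=1-a_k^2-b_k^2 .$$

**Assumption 1.** *For a given $w\in(0,1/2)$, we have $\nu_0(\{1\})\ge w$ and $\nu_0(\{-1\})\ge w$.*

We call the problem *balanced* if $\nu_0$ is symmetric about $0$.

For $B\ge0$, define $s=S(B)\in[0,1)$ by
$$B=\int_0^s\frac{\sigma+t}{2(1-t^2)}\,dt . \tag{4}$$
If $s^2\le1/2$, put $r=0$ and $m=u=1$. Otherwise let $r\in(0,s)$ solve
$$\operatorname{artanh}u=m\operatorname{artanh}\frac mu,\qquad u=\sqrt{1-r^2},\quad m=\sqrt{1-r^2/s^2}. \tag{5}$$
The new exponent is
$$\boxed{\ \rho(\kappa,B)=2\int_1^\sigma\frac{\sqrt{t^2-r^2}}{t^2-s^2}\,dt\ } \tag{6}$$

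**Lemma 1.** *The exponent $\rho$ is well defined and continuous in $B$. Moreover:*

1. *$\rho(\kappa,0)=2\log\frac{\kappa+1}{\kappa-1}$, and $\rho(\kappa,B)\to2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ as $B\to\infty$.*
2. *For $\kappa\ge3$, $\rho(\kappa,B)$ lies between two absolute positive multiples of $\min\{e^B,\sqrt\kappa\}/\kappa$.*
3. *As $\kappa\to\infty$, $\rho(\kappa,B)/\rho(\kappa,0)$ tends to $\Gamma(B)=u/(1-s^2)$, evaluated at $s=1-e^{-2B}$. As $B\to\infty$, $\Gamma(B)\sim e^B\cosh(x_0)/\sqrt2$, where $x_0>0$ solves $x_0\tanh x_0=1$.*

*Proof:* The difference of the two sides of (5) has derivative $\operatorname{artanh}(m/u)/(2ms^2)>0$ with respect to $r^2$. It tends to $\frac12\log\frac{1-s^2}{s^2}$ as $r\to0$, and to a positive limit as $r\to s$. Thus $r$ exists, is unique, and is continuous in $s$, also at $s^2=1/2$.

Put $\delta=\sqrt{1-s^2}\le u$. For $s^2>1/2$ let $x=\operatorname{artanh}(m/u)$. From (5) and $u^2-m^2=r^2\delta^2/s^2$ we obtain
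$$x\tanh x=\frac{\operatorname{artanh}u}{u},\qquad \frac u\delta=\frac{\cosh x}{s\cosh(mx)}\le\sqrt2\,e^{x(1-m)} .$$
Here $x\ge1$, so $x\le\frac43\operatorname{artanh}(u)/u$. Also $1-m\le2(1-u^2)$, whence $x(1-m)\le8/3$. Therefore $u$ and $\delta$ are comparable for all $s$, and $u/\delta\to\cosh x_0$ as $s\to1$.

Part 1 now follows by dominated convergence, and part 3 by letting $\sigma\to1$ in (4) and (6). For part 2, the integrand in (6) is comparable to $(t-1+\delta^2)^{-1/2}$. Hence $\rho$ is comparable to $\min\{1/\delta,\sqrt\kappa\}/\kappa$. Finally, (4) gives $B=\frac\kappa{\kappa-1}\log\frac1\delta+O(1)$. ■

For $B>0$, define
$$\nu^*=\frac m2(\delta_{s}+\delta_{-s})+\frac{\sqrt{r^2-t^2}}{\pi(s^2-t^2)}\mathbf 1_{|t|<r}\,dt,\qquad U(t)=\int\log|t-\tau|\,d\nu^*(\tau),$$
where $\delta_{\pm s}$ are unit point masses.

**Lemma 2.** *The measure $\nu^*$ is a probability measure, $U\le U(1)$ on $[-1,1]$, and $U(\sigma)-U(1)=\rho/2$. If $r>0$, then $U=U(1)$ on $[-r,r]$.*

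*Proof:* If $r=0$, then $U=\frac12\log|t^2-s^2|$ and the claims are immediate. Let $r>0$. Its residues and its jump across $[-r,r]$ show that $\sqrt{t^2-r^2}/(t^2-s^2)$, with the root asymptotic to $t$ at infinity, is the Cauchy transform of $\nu^*$. So the mass is $1$. The even function $U$ is constant on $[-r,r]$, decreases on $(r,s)$, and increases on $(s,\infty)$. The substitution $v=\sqrt{1-r^2/t^2}$ gives
$$U(t)-U(r)=\operatorname{artanh}v-\frac m2\log\Big|\frac{v+m}{v-m}\Big|\qquad(t>r).$$
By (5) this vanishes at $t=1$. Integrating $U'$ over $[1,\sigma]$ gives $\rho/2$. ■

A *block with angle $\theta\ge0$* is a pair of iterations with
$$\mu_k=0,\qquad \mu_{k+1}=\tan\theta\;\|\mathbf g_k\|/\|\mathbf g_{k+1}\| . \tag{7}$$
After a steepest descent step we have $\mathbf g_{k+1}^T\mathbf g_k=0$, so $\beta_{k+1}^{MMSIS}=\beta_{k+1}^{FR}$. Thus $\theta$ is the angle between $\mathbf d_{k+1}$ and $-\mathbf g_{k+1}$. The steepest descent step also reveals $a_k=1/\alpha_k-\sigma$ and $b_k=\|\mathbf g_{k+1}\|/(\alpha_k\|\mathbf g_k\|)$.

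**Algorithm 1.** *(HMMSIS method with total multiplier $B$)*

Step 1. Given $B>0$, $\varepsilon\in(0,1/2)$ and a number $K$ of iterations, set $N=\lfloor K/(2+3\varepsilon)\rfloor$ and $T=\lceil\sqrt{\log N}\rceil$.

Step 2. Sort the following numbers into a list $0=\Psi_0\le\dots\le\Psi_{N'}=\arcsin s$:
- $\lceil\varepsilon N\rceil$ zeros;
- the quantiles of orders $1/N,\dots,1$ of $\arcsin|t|$ under $\nu^*$;
- $\lceil\sqrt N\rceil+1$ equally spaced points from $0$ to $\arcsin s$.

Step 3. Use steepest descent until $e_k\le N^{-1/2}$. If then $a_k>0$, increase $k$ by one.

Step 4. From $\mathbf x_k$, perform $T$ blocks with angle $\max\{0,-\arcsin a_k\}/(2T)$.

Step 5. For $j=0,\dots,N'-1$, perform a block with angle $(\Psi_{j+1}-\Psi_j)/2$.

Step 6. Use steepest descent for the rest of the $K$ iterations.

## III. Convergence Analysis of the New Method

In this section, constants may depend on $\kappa,w,B,\varepsilon$, but not on the dimension or otherwise on the problem. The first lemma collects facts about steepest descent in the spirit of [6], [7].

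**Lemma 3.** *Under Assumption 1, steepest descent satisfies*
$$b_k^2\ge2w,\qquad \nu_k(\{\pm1\})\ge w^2,\qquad \sum_k\log(1+e_k)\le\log\frac1w,$$
*as well as $e_{k+1}=O(e_k)$ and $a_{k+1}=-a_k+O(e_k)$. On a balanced problem, $a_k=0$ for all $k$.*

*Proof:* Put $\mathbf p=\mathbf g_k/\|\mathbf g_k\|$ and $\mathbf q=(A-\sigma-a_k)\mathbf p/b_k$. These vectors are orthonormal and $\mathbf g_{k+1}$ is parallel to $\mathbf q$. Hence
$$d\nu_{k+1}=b_k^{-2}(t-a_k)^2d\nu_k .$$
This preserves symmetry. Also $b_{k+1}\ge\mathbf p^TA\mathbf q=b_k$ and $b_0^2\ge w(1-a_0)^2+w(1+a_0)^2\ge2w$, so $e_{k+1}\le2e_k/w$.

The product $\nu_k(\{1\})\nu_k(\{-1\})$ starts at $w^2$ or more and never exceeds $1$. Each step multiplies it by $(1-a_k^2)^2/b_k^4=(1+e_k/b_k^2)^2$. This gives the second and third claims. Finally,
$$a_k+a_{k+1}=-b_k^{-2}\int(t-a_k)(1-t^2)\,d\nu_k=O(e_k).\qquad■$$

Let $I_+=[0,1]$ and $I_-=[-1,0)$. For a probability measure $\nu$, define its *angle* $\psi$ and its *defect* $D\ge0$ by
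$$\nu(I_\pm)=\frac{1\pm\sin\psi}2,\quad|\psi|\le\frac\pi2,\qquad D^2=\int(1-t^2)^2d\nu .$$
Note that $D^2\le e\le D$ and $\sin\psi=a+O(e)$. The next lemma shows that a block rotates the zigzag.

**Lemma 4.** *Fix $c_0>0$. Suppose that a block with angle $\theta$ starts from a measure $\nu_k$ with $\cos\psi\ge c_0$, and that $D+\theta$ is small enough. Then $\nu_{k+2}$ is proportional to $Q^2\nu_k$ for a quadratic polynomial $Q$, and:*

1. *The angle of $\nu_{k+2}$ is $\psi+2\theta+O(D^2)$.*
2. *On $I_\pm$ we have $Q(t)/Q(\pm1)=1-(1-t^2)(1+O(D+\theta))\sec^2\psi$.*
3. *$\|\mathbf g_{k+2}\|/\|\mathbf g_k\|=(1+O(D+\theta))\cos^2\psi/(\sigma^2-\sin^2\psi)$.*
4. *$\mu_{k+1}=(1+O(D+\theta))\,\theta\,(\sigma+\sin\psi)/\cos\psi$.*

*Proof:* Write $a=a_k$, $b=b_k$, $a'=a_{k+1}$, $\tau=\tan\theta$ and $\mu=\mu_{k+1}=\tau(\sigma+a)/b$. With $\mathbf p,\mathbf q$ as above, $\mathbf d_{k+1}$ is parallel to $\mathbf q-\tau\mathbf p$. Hence $\mathbf g_{k+2}$ is parallel to $A(\mathbf q-\tau\mathbf p)-E\mathbf q$, where
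$$E=(\mathbf q-\tau\mathbf p)^TA(\mathbf q-\tau\mathbf p)=\sigma+a'-2\tau b+\tau^2(\sigma+a).$$
Expanding gives $\mathbf g_{k+2}=Q(A-\sigma)\mathbf g_k/Q(-\sigma)$ with
$$Q(t)=\big[(t-a)(t-a')-b^2\big]+(1-\mu)\,b\,\big(b+\tau(t-a)\big). \tag{8}$$

Let $t_\pm=\pm1+O(D)$ be the conditional means of $t$ on $I_\pm$, and put $l=(t_+-t_-)/2$. The conditional variances are $O(D^2)$. So, for a polynomial of bounded degree and coefficients, the conditional mean on $I_\pm$ differs from the value at $t_\pm$ by $O(D^2)$.

It follows that $a,b,a'$ agree, up to $O(D^2)$, with their values for the two-point measure with masses $\nu_k(I_\pm)$ at $t_\pm$. For that measure the bracket in (8) vanishes at $t_\pm$, while $b=l\cos\psi$ and $t_\pm-a=l(\pm1-\sin\psi)$. This proves part 4, and gives
$$Q(t_\pm)=(1-\mu)\,l^2\cos\psi\,\big(\cos\psi+\tau(\pm1-\sin\psi)\big)+O(D^2).$$

Put $\varphi=\pi/4+\psi/2$, so that $\nu_k(I_+)/\nu_k(I_-)=\tan^2\varphi$. The new value of $\tan\varphi$ is
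$$\tan\varphi\,\frac{Q(t_+)}{Q(t_-)}+O(D^2)=\frac{\sin\varphi+\tau\cos\varphi}{\cos\varphi-\tau\sin\varphi}+O(D^2)=\tan(\varphi+\theta)+O(D^2).$$
This is part 1.

Finally, $Q$ is monic and its coefficients differ from those of $t^2-\sin^2\psi$ by $O(D+\theta)$. This gives part 3. Factoring $1\mp t$ out of $Q(\pm1)-Q(t)$ gives part 2. ■

The following theorem gives the rate of the new method.

**Theorem 1.** *Fix $\kappa>1$, $w\in(0,1/2)$, $B>0$ and $\varepsilon\in(0,1/2)$. As $K\to\infty$, uniformly over all problems (1) of any dimension that satisfy Assumption 1, Algorithm 1 has*
$$\max_k\mu_k\to0,\qquad \sum_k\mu_k\le B+B_0+o(1),$$
*and, for all large $K$,*
$$f_K\le f_0\exp\big(-(1-2\varepsilon)\rho(\kappa,B)K\big).$$
*Here $B_0=0$ for balanced problems. In general,*
$$B_0=\tfrac12\log(1+s_0)+\frac{\operatorname{artanh}s_0}{\kappa-1},\qquad s_0=\sqrt{1-2w}.$$

*Proof:* We first follow Steps 3 and 4. By Lemma 3, Step 3 ends after $O(\sqrt N)$ iterations, with $e_k=O(N^{-1/2})$ and $-s_0\le a_k\le O(N^{-1/2})$.

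In Step 4, Lemma 4 gives $Q(t)/Q(\pm1)=1+O(1-t^2)$ on $I_\pm$. Each block therefore multiplies $e$ by at most a constant $C$, and multiplies the conditional masses of $\pm1$ in $I_\pm$ by $1+O(e)$. Since $C^TN^{-1/2}=o(1/T)$, induction shows that Lemma 4 applies to all $T$ blocks. They end at a measure $\bar\nu$ with
$$\bar\psi=o(1),\qquad \bar e=o(1),\qquad \bar\nu(\{\pm1\})\ge w^2/3 .$$
Their multipliers are $O(1/T)$. By part 4 of Lemma 4, their sum is at most
$$\int_0^{s_0}\frac{\sigma-t}{2(1-t^2)}\,dt+o(1)=B_0+o(1).$$
On a balanced problem they all vanish.

We turn to Step 5. Let $\psi_j,D_j$ be the angle and defect before block $j$. On $I_\pm$, let $F_j(t)$ be the product of $Q(t)/Q(\pm1)$ over the earlier blocks of Step 5. Put $y=1-t^2$ and $\delta^2=1-s^2$.

As $h\downarrow0$, the continuous functions
$$G_h(y)=\int\log\Big(\Big|1-\frac y{1-\tau^2}\Big|+h\Big)d\nu^*(\tau)$$
decrease to $2(U(t)-U(1))$, which is at most $0$ by Lemma 2. By compactness we can fix $h\in(0,\delta^2]$ with $G_h\le\varepsilon\delta^2/8$ on $[0,1]$.

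Fix a sufficiently small $\zeta>0$, depending on $h$, and suppose that $|\psi_i-\Psi_i|+D_i\le\zeta$ for all $i<j$. We claim that, for large $N$,
$$|F_j(t)|\le e^{-cjy}\qquad(-1\le t\le1), \tag{9}$$
with a constant $c>0$. By Lemma 4, the $i$th factor of $F_j$ is $1-y(1+O(\zeta))\sec^2\Psi_i$.

- Case 1. Let $y\le\delta^2$ or $j\le\lceil\varepsilon N\rceil$. Then $y\le y\sec^2\Psi_i\le1$. Every factor has modulus at most $e^{-y/2}$, and (9) holds.

- Case 2. Let $y>\delta^2$ and $j>\lceil\varepsilon N\rceil$. The first $\lceil\varepsilon N\rceil$ factors contribute at most $e^{-\varepsilon Ny/2}$. Each later factor has modulus at most $\phi_i=|1-y\sec^2\Psi_i|+h$.

  Since the $\Psi_i$ are nondecreasing and $1-y+h\le1$, the $\phi_i$ are at most $1$ up to some index and at least $1$ afterwards. Every partial product of the later $\phi_i$ is thus bounded by the larger of $1$ and their full product. By Step 2, the logarithm of the full product is $NG_h(y)+o(N)\le\varepsilon Ny/4$, uniformly in $y$. Hence $|F_j|\le e^{-\varepsilon Ny/4}$, and (9) follows because $j\le3N$.

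On each of $I_\pm$, the current measure is proportional to $F_j^2\bar\nu$, and $F_j(\pm1)=1$. Therefore
$$D_j^2\le\frac3{w^2}\int y^2e^{-2cjy}\,d\bar\nu,\qquad\text{so that}\qquad \sum_{i\le j}D_i^2=O\Big(\int y\,d\bar\nu\Big)=O(\bar e).$$
Part 1 of Lemma 4 now gives $|\psi_j-\Psi_j|\le|\bar\psi|+O(\bar e)=o(1)$. This closes the induction and shows that $|\psi_j-\Psi_j|+D_j=o(1)$ uniformly in $j$.

By part 4, the multipliers of Step 5 are $O(N^{-1/2})$. Their sum tends to
$$\frac12\int_0^{\arcsin s}\frac{\sigma+\sin\psi}{\cos\psi}\,d\psi=B .$$
By part 3 and Lemma 2, Step 5 changes $\log\|\mathbf g\|$ by
$$-\sum_{j<N'}\log\frac{\sigma^2-\sin^2\Psi_j}{1-\sin^2\Psi_j}+o(N)\le-2N\big(U(\sigma)-U(1)\big)+o(N)=-N\rho+o(N).$$
Steps 3–5 take $(2+2\varepsilon+o(1))N\le K$ iterations. Since $f_k$ decreases and $2\ell f_k\le\|\mathbf g_k\|^2\le2Lf_k$, we get $f_K\le\kappa f_0e^{-2N\rho+o(N)}$. The inequality $2/(2+3\varepsilon)>1-2\varepsilon$ completes the proof. ■

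## IV. Optimality Analysis of the New Rate

In this section we allow any coefficient of the form $\beta_k=\gamma_k\beta_k^{FR}$ with $0\le\gamma_k<1$. This covers (3) with $\mu_k<1$, because then $\gamma_k\le\mu_k$. Put $\Delta_k=f_k-f_{k+1}=\alpha_k\|\mathbf g_k\|^2/2$, and
$$z_k=\frac{f_{k+1}}{\Delta_k},\qquad \omega_k=-\frac{\mathbf g_k^T\mathbf g_{k-1}}{\|\mathbf g_k\|^2},\qquad h_k=1-\gamma_k+\omega_k .$$
For steepest descent, $z_k$ is known to be nondecreasing [7], [8]. The next lemma measures how far momentum can reduce it.

**Lemma 5.** *If $z_0>0$, the method does not terminate, $\omega_1=0$, and for $k\ge1$,*
$$z_k\ge h_k^2z_{k-1}\ge(1-\gamma_k)^2z_{k-1},\qquad \omega_{k+1}=\gamma_kh_k\,\frac{\alpha_{k+1}}{\alpha_k}\,\frac{z_{k-1}(1+z_{k+1})}{z_k(1+z_k)}\ge0 .$$

*Proof:* From (2),
$$\alpha_{k-1}\mathbf d_k^TA\mathbf d_{k-1}=\mathbf d_k^T(\mathbf g_k-\mathbf g_{k-1})=-h_k\|\mathbf g_k\|^2 .$$
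The vectors $A^{-1}\mathbf g_k$ and $\mathbf d_{k-1}$ are orthogonal in the $A$-inner product. Bessel's inequality for $\mathbf d_k$, divided by $\|\mathbf g_k\|^4/2$, reads
$$\frac1{f_k}+\frac{h_k^2}{\Delta_{k-1}}\le\frac1{\Delta_k}. \tag{10}$$
Multiplying by $f_k$ gives $z_k\ge h_k^2z_{k-1}$.

Next, $\mathbf g_{k+1}^T\mathbf g_k=\beta_k\mathbf g_{k+1}^T\mathbf d_{k-1}=\beta_k\alpha_k\mathbf d_k^TA\mathbf d_{k-1}$. Hence
$$\omega_{k+1}=\gamma_kh_k\,\frac{\alpha_{k+1}}{\alpha_k}\,\frac{\Delta_k^2}{\Delta_{k-1}\Delta_{k+1}},$$
and $\Delta_k/\Delta_{k-1}=z_{k-1}/(1+z_k)$ gives the stated formula. Starting from $\omega_1=0$, induction gives $\omega_k\ge0$ and $z_k>0$. ■

Write $\mathbf g_k=P_k(A-\sigma)\mathbf g_0$, where the residual polynomial $P_k$ has degree $k$ and $P_k(-\sigma)=1$. Eliminating the directions from (2) gives
$$(\sigma+t)P_k=-\frac{P_{k+1}}{\alpha_k}+\Big(\frac1{\alpha_k}+\frac{\beta_k}{\alpha_{k-1}}\Big)P_k-\frac{\beta_k}{\alpha_{k-1}}P_{k-1},$$
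with the $\beta$-terms absent for $k=0$. So the zeros of $P_K$ are the eigenvalues of $J-\sigma$, where
$$J=C\operatorname{diag}(1/\alpha_0,\dots,1/\alpha_{K-1})\,C^T \tag{11}$$
and $C$ is unit lower bidiagonal with subdiagonal $\sqrt{\beta_1},\dots,\sqrt{\beta_{K-1}}$. Put $Y_k=(\sigma^2-1)z_k$.

**Lemma 6.** *Fix $\kappa>1$ and $B'>B\ge0$, and let $s'=S(B')$. There is $\eta>0$, independent of $K$ and of the problem, with the following property. If $Y_0\ge1-\eta$, all $\gamma_k\le\eta$, and $\sum_{k<K}\gamma_k\le B$, then $Y_k\ge1-s'^2$ for $k<K$, and all zeros of $P_K$ lie in $[-s',s']$.*

*Proof:* Constants here depend only on $\kappa$ and $B$, and $\eta$ is small. Lemma 5 gives $z_k\ge z_0e^{-3B}$. Also $\|\mathbf g_k\|^2\le\kappa\|\mathbf g_{k-1}\|^2$, so $\beta_k=O(\eta)$. By induction in (2), $\|\mathbf d_k+\mathbf g_k\|=O(\eta)\|\mathbf g_k\|$. Hence
$$1/\alpha_k=\sigma+a_k+O(\eta). \tag{12}$$
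On $[-1,1]$ we have $1/(\sigma+t)\le(\sigma-t)/(\sigma^2-1)$, and therefore
$$1+z_k=\frac1{\alpha_k}\int\frac{d\nu_k}{\sigma+t}\le\frac{\sigma^2-a_k^2}{\sigma^2-1}+O(\eta).$$
Thus $z_k$ is bounded above. With $s_k=\sqrt{\max\{0,1-Y_k\}}$, we also get
$$|a_k|\le s_k+O(\sqrt\eta). \tag{13}$$

The sequence $\log z_k$ is bounded and its decreases add up to at most $3B$. So the numbers $v_k=|\log(z_k/z_{k-1})|$ have sum $O(1)$. Lemma 5 gives $z_{k+1}\ge(1-2\eta)z_k$, hence $s_{k+1}\le s_k+O(\sqrt\eta)$. By induction it also gives $\omega_{k+1}=O(\gamma_k)$. Inserting (12) and (13) in the formula for $\omega_{k+1}$, we obtain
$$\omega_{k+1}\ge\gamma_k\Big(\frac{\sigma-s_k}{\sigma+s_k}-O(\sqrt\eta+v_k)\Big).$$
Now sum $\log(z_i/z_{i-1})\ge2\log(1-\gamma_i+\omega_i)$ over $i\le k$. The quadratic terms and $\sum\gamma_iv_i$ are $O(\eta)$, so
$$-\log Y_k\le O(\sqrt\eta)+\sum_{1\le i<k}\gamma_iH(s_i),\qquad H(s)=\frac{4s}{\sigma+s}. \tag{14}$$

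The function $H$ is increasing, and (4) shows that $H(S(b))$ is the derivative of $-\log(1-S(b)^2)$. Put $\xi=(B'-B)/2$ and $\xi_k=\xi+\sum_{1\le i<k}\gamma_i$. We show by induction that $s_k\le S(\xi_k)$. If this holds for $i<k$, then the sum in (14) is at most
$$\int_\xi^{\xi_k}H(S(b))\,db=-\log(1-S(\xi_k)^2)+\log(1-S(\xi)^2).$$
The last term is a fixed negative number and absorbs $O(\sqrt\eta)$. This closes the induction.

Hence $s_k\le S(B+\xi)<s'$. By (11)–(13), the diagonal entries of $J-\sigma$ have modulus at most $S(B+\xi)+O(\sqrt\eta)$. Its two off-diagonals have entries $O(\sqrt\eta)$. Gershgorin's theorem completes the proof. ■

Let $\|P\|$ denote the maximum of $|P|$ on $[-1,1]$. The next lemma solves the constrained Chebyshev problem.

**Lemma 7.** *Let $s=S(B)$ with $s^2>1/2$. If $P$ has degree $K$, all its zeros lie in $[-s,s]$, and $P(-\sigma)=1$, then $\|P\|\ge e^{-K\rho(\kappa,B)/2}$.*

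*Proof:* Consider
$$R(t)=\frac{p(t)}{(t^2-1)(t+\sigma)\sqrt{t^2-r^2}},\qquad \deg p\le2,$$
with the root asymptotic to $t$ at infinity. Choose $p\ne0$ so that $R$ has integral zero over both $(r,s)$ and $(-s,-r)$. This is possible, since these are two linear conditions on three coefficients. Then $p$ changes sign in each interval, so $p=c(t-t_1)(t-t_2)$ with $r<t_1<s$ and $-s<t_2<-r$.

Normalize the residue of $R$ at $-\sigma$ to be $-1$. This makes $c>0$. The residues at $\pm1$ are then positive. So is the density on $(-r,r)$ given by the jump of $R$, namely
$$\frac{p(t)}{\pi(t^2-1)(t+\sigma)\sqrt{r^2-t^2}} .$$
Since $R=O(t^{-2})$ at infinity, $R$ is the Cauchy transform of $\varpi-\delta_{-\sigma}$, where $\varpi$ is a probability measure on $[-r,r]\cup\{\pm1\}$.

The function
$$\Phi(\tau)=\int\log|t-\tau|\,d\varpi(t)-\log(\sigma+\tau)$$
equals a constant $\Phi_0$ on $[-r,r]$, and $\Phi'=R$ for $r<|\tau|<1$. As $\tau$ moves outward from $\pm r$ to $\pm s$, $\Phi$ first rises and then returns to $\Phi_0$. So $\Phi\ge\Phi_0$ on $[-s,s]$, with equality on the support of $\nu^*$. By Lemma 2,
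$$\Phi_0=\int\Phi\,d\nu^*=\int U\,d\varpi-U(-\sigma)=-\rho/2 .$$
If $\tau_1,\dots,\tau_K$ are the zeros of $P$, then $\log\|P\|\ge\int\log|P|\,d\varpi=\sum_i\Phi(\tau_i)\ge K\Phi_0$. ■

For $w'<1/2$, let $\mathcal P(K,w')$ be the balanced problem of dimension $K+3$ whose measure $\nu_0$ has mass $w'$ at each of $\pm1$. The remaining mass is shared equally among the zeros of the Chebyshev polynomial of degree $K+1$. For this problem $1+z_0=\sigma\int(\sigma+t)^{-1}d\nu_0$, which gives
$$Y_0\ge1-(1-2w')\sigma^2 . \tag{15}$$
Expanding in Chebyshev polynomials shows that $\|P_K\|^2$ is at most $2K+1$ times the mean of $P_K^2$ under the arcsine law. Gauss–Chebyshev quadrature with $K+1$ nodes computes this mean exactly. Therefore
$$\frac{f_K}{f_0}\ge\frac1\kappa\int P_K^2\,d\nu_0\ge\frac{(1-2w')\|P_K\|^2}{\kappa(2K+1)} . \tag{16}$$

We can now prove that the rate of Theorem 1 cannot be improved.

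**Theorem 2.** *Fix $\kappa>1$, $w\in(0,1/2)$, $B\ge0$ and $\varepsilon>0$. There is $\eta>0$ such that, for every large $K$, some balanced problem of dimension $K+3$ satisfying Assumption 1 has the following property. Every choice of multipliers in (3) with $0\le\mu_k\le\eta$ and $\sum_k\mu_k\le B$ gives*
$$f_K\ge f_0\exp\big(-(\rho(\kappa,B)+\varepsilon)K\big).$$
*The multipliers may be chosen with full knowledge of the problem.*

*Proof:* Choose $B'>B$ with $\rho(\kappa,B')<\rho(\kappa,B)+\varepsilon$, and take $s'$ and $\eta$ from Lemma 6. By (15), we can fix $w'\in[w,1/2)$ so that $\mathcal P(K,w')$ has $Y_0\ge1-\eta$.

- Case 1. Let $s'^2\le1/2$. By Lemma 6,
$$\frac{f_{k+1}}{f_k}=\frac{Y_k}{\sigma^2-1+Y_k}\ge\frac{1-s'^2}{\sigma^2-s'^2}=e^{-\rho(\kappa,B')}.$$

- Case 2. Let $s'^2>1/2$. Lemmas 6 and 7 give $\|P_K\|^2\ge e^{-K\rho(\kappa,B')}$. The result follows from (16) for large $K$. ■

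Theorems 1 and 2, with the continuity of $\rho$, identify $\rho(\kappa,B)$ as the optimal worst-case exponent for small multipliers on balanced problems. The last theorem shows that its order survives when the multipliers are not small, provided that $e^B$ is replaced by $\prod_k(1-\mu_k)^{-1}$. Its final step is a Markov-type inequality for polynomials with restricted zeros (compare [18]).

**Theorem 3.** *Let $\kappa\ge10$ and $K\ge1$. On $\mathcal P(K,1/3)$, any multipliers $\mu_k\in[0,1/4]$ give*
$$\frac{f_K}{f_0}\ge\frac{\exp\big(-66K\min\{G,\sqrt\kappa\}/\kappa\big)}{3\kappa(2K+1)},\qquad G=\prod_{k<K}(1-\mu_k)^{-1}.$$

*Proof:* By (15), $z_0\ge1/(2\ell L)$, and Lemma 5 gives $z_k\ge z_0/G^2$. For $j\le k$ we have $\|\mathbf g_j\|^2\ge2\ell f_k$, so
$$\alpha_k\beta_{j+1}\cdots\beta_k=\gamma_{j+1}\cdots\gamma_k\frac{2\Delta_k}{\|\mathbf g_j\|^2}\le\frac{4^{j-k}}{\ell(1+z_k)}\le4^{j-k}\,2LG^2 .$$
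The left sides are the squared entries of the triangular matrix $\operatorname{diag}(\sqrt{\alpha_k})\,C^{-1}$. By (11), $\|J^{-1}\|\le8LG^2\le18G^2$. Hence all eigenvalues $\lambda_i$ of $J$ are at least $\lambda_*=1/(18G^2)$.

We use Chebyshev's bound $|P_K(-1-x)|\le\|P_K\|e^{K\sqrt{2x}}$ for $x\ge0$. Taking $x=\ell$ gives $\|P_K\|\ge e^{-K\sqrt{2\ell}}$. Note also that $\ell\le20/(9\kappa)$.

- Case 1. Let $\lambda_*<2\ell$. Then $\sqrt{2\ell}\le33\min\{G,\sqrt\kappa\}/\kappa$.

- Case 2. Let $\lambda_*\ge2\ell$, so that $G<\sqrt\kappa$. We may assume $\|P_K\|\le1$. With $X=\sum_i1/\lambda_i$, taking $x=\ell+\lambda_*$ gives
$$2^{\lambda_*X}\le\prod_i(1+\lambda_*/\lambda_i)=P_K(-\sigma-\lambda_*)\le e^{K\sqrt{3\lambda_*}}.$$
Consequently,
$$\|P_K\|\ge\prod_i(1-\ell/\lambda_i)\ge4^{-\ell X}\ge e^{-2\ell K\sqrt{3/\lambda_*}}\ge e^{-33KG/\kappa}.$$

In both cases $\|P_K\|\ge\exp(-33K\min\{G,\sqrt\kappa\}/\kappa)$, and (16) completes the proof. ■

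## V. Numerical Results

The values in this section come from the formulas above, not from computer runs. Table I lists the factor $\Gamma(B)$ of Lemma 1. It is the ratio of the optimal exponent to the worst-case exponent of steepest descent, in the limit $\kappa\to\infty$. For large $B$ it is about $1.28\,e^B$.

TABLE I: Optimal speed-up for a total multiplier $B$, as $\kappa\to\infty$.

| $B$ | $s$ | $r$ | $\Gamma(B)$ |
|---|---|---|---|
| 0 | 0 | 0 | 1 |
| 0.347 | 0.5 | 0 | 1.33 |
| 0.614 | 0.707 | 0 | 2 |
| 1.591 | 0.958 | 0.866 | 6.15 |
| 3.241 | 0.9985 | 0.995 | 32.7 |

The formula changes at $s^2=1/2$, which is the edge of the range of zigzags that are stable for every spectrum [7]. Below this value it is optimal to rotate the zigzag and stay there. Above it, a positive fraction of the run is spent on smaller angles, to damp the interior eigenvalues.

For comparison, we apply the constant $\mu=6$ to $A=\operatorname{diag}(1,\kappa)$ with $\kappa\ge10$, starting from
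$$\mathbf g_0=(\cos\varphi,\sin\varphi)^T,\qquad \tan^2\varphi=\frac{3\kappa-2}{2\kappa-3},\qquad 0<\varphi<\frac\pi2 .$$
The first two iterations form a block with
$$\tan\theta=\frac{6(\kappa-1)\tan\varphi}{1+\kappa\tan^2\varphi}=-\tan2\varphi>3 .$$
In the plane, a block rotates the line of the gradient by exactly $\theta$. So $\mathbf g_2$ lies on the mirror image of the line of $\mathbf g_0$.

Moreover, $\|\mathbf g_2\|/\|\mathbf g_1\|\le6/\tan\theta<2$, and the cosine between $\mathbf g_2$ and $\mathbf g_1$ has modulus $\sin\theta>2/3$. Hence $\beta_2^{MMSIS}=0$ and the pattern repeats. Inequality (10) is an equality in the plane, for any $\gamma_1$. It gives $z_1=25z_0=(3\kappa-2)(2\kappa-3)/\kappa$, and therefore
$$\frac{f_{2j}}{f_0}=\left(\frac{(3\kappa-2)(2\kappa-3)}{6(\kappa^2-1)}\right)^{2j}.$$
The exponent is asymptotic to $13/(6\kappa)$, whereas steepest descent guarantees $4/\kappa$. On this problem the constant multiplier, whose sum is infinite, achieves only $13/24$ of that guarantee as $\kappa\to\infty$.

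## VI. Conclusion

Under exact line search on quadratics, small multipliers with sum $B$ give the hybrid MMSIS method the optimal worst-case exponent (6) on balanced problems satisfying Assumption 1. The exponent grows like $e^B/\kappa$ until $B$ reaches about $\frac12\log\kappa$, where it has the order of the Chebyshev exponent. For multipliers up to $1/4$, an exponent of that order still requires $\sum_k\log\frac1{1-\mu_k}\ge\frac12\log\kappa-O(1)$.

For unbalanced problems, we have located the optimum only up to the additive constant $B_0$ in the total multiplier. Theorem 1 is asymptotic in $K$ for fixed $\kappa$ and $w$, and assumes exact arithmetic. We make no claim for nonquadratic functions or inexact line searches.
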